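\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic,algorithm}
\usepackage[sort,compress]{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Online Convex Optimization with Logarithmic Violation of\\ Long Term Constraints for Predictable Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Online Convex Optimization (OCO) with long term constraints when the learner is given a prediction of the next cost gradient. Muthirayan, Yuan and Khargonekar showed that predictions lower the regret at the price of more constraint violation, and asked whether both can be lowered together. We show that they can, even if the constraints are adversarial, unpredicted and revealed only after each decision. Over $T$ steps in dimension $d$, our algorithm has dimension free regret $\Oh(1+\sqrt{E_T})$, where $E_T$ is the total squared prediction error, and cumulative constraint violation $\Oh(\min\{\sqrt d\log T,\sqrt{T\log T}\})$. In fixed dimension the violation is $(\log T)^{(d-1)/(d+1)}$ up to powers of $\log\log T$. For adversarial constraints and $\Oh(\sqrt T)$ regret, the best earlier bounds were $\Oh(T^{1/3})$ in the plane and $\Oh(\sqrt T)$ in higher fixed dimension. We also prove lower bounds for all algorithms. They match our guarantee up to a constant once $d$ exceeds a multiple of $\log\log T$, and up to a power of $\log\log T$ otherwise.
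\end{abstract}

\section{Introduction}

An online learner commits to each decision before it knows what the decision will cost. In many applications the decision must also respect a capacity or a safety limit that changes with time. {\it OCO with long term constraints} \cite{mahdavi} models this situation. It tolerates infeasible decisions and judges the learner by two quantities: the regret against the best fixed feasible decision, and the total amount by which the constraints are violated.

Costs often follow a pattern, and a good forecast of the next gradient brings the regret far below $\sqrt T$ \cite{rakhlin}. Muthirayan, Yuan and Khargonekar \cite{myk} carried this idea over to long term constraints. With prediction errors of order $T^{-a/2}$ and constraints known in advance, they obtain regret $\Oh(T^{(1-a)/2})$ and violation $\Oh(T^{(1+a)/4})$. Their violation bound thus grows as their regret bound shrinks. They trace the obstacle to the possibility that the regret is very negative, and leave a simultaneous improvement open.

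In this work we use negative regret as a resource. We design a regularizer for which every non-negligible violation earns the learner a definite credit against all feasible comparators. The learner spends the credit on a larger regularization weight, and this makes the next violation earn more. The credit therefore grows exponentially in the cumulative violation. As it cannot exceed $\Oh(T)$, the violation is logarithmic.

\subsection{Contribution}

Let $E_T$ be the total squared prediction error. We give a deterministic algorithm with regret $\Oh(1+\sqrt{E_T})$ whose violation is at the same time
\[
\Oh\big(\sqrt d\,\log T\big),\qquad \Oh\big(\sqrt{T\log T}\big),\qquad\text{and, for fixed $d$,}\quad \Oh\Big(\big(\log T\,(\log\log T)^2\big)^{\frac{d-1}{d+1}}\Big).
\]
It need not know $E_T$. It sees one value and one subgradient of the constraint violation per step, after deciding. With the predictions of \cite{myk} it keeps the regret $\Oh(T^{(1-a)/2})$ and replaces the violation $T^{(1+a)/4}$ by $\sqrt d\log T$. To our knowledge the three bounds are new for $d\ge2$ even without predictions, where the regret is $\Oh(\sqrt T)$.

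We complement them with lower bounds that hold for randomized algorithms with exact predictions. Together the bounds determine the joint dependence on dimension, regret and violation, a question raised in \cite{sc}. The only gap is a power of $\log\log T$ in dimensions below order $\log\log T$.

\subsection{Related Works}

For a fixed known constraint and $\Oh(\sqrt T)$ regret, the cumulative violation was brought to $\Oh(T^{1/4})$ in \cite{yi} and to $\Oh(1)$ in \cite{guo}. Adversarial constraints revealed after the decision are harder. For these, Sinha and Vaze \cite{sv} obtain $\Oh(\sqrt T)$ regret and $\Oh(\sqrt T\log T)$ violation. In \cite{sv2} they trade regret $\tilde\Oh(\sqrt{dT}+T^\beta)$ for violation $\tilde\Oh(dT^{1-\beta})$. Gradient descent with projection onto the revealed constraints \cite{vs} has $\Oh(\sqrt T)$ regret. Its violation is $\Oh(T^{1/3})$ for $d=2$ \cite{bmv} and $\Oh(\sqrt T)$, with a dimension dependent constant, in general \cite{ss}. For that algorithm a violation of order $T^{(d-1)/(2d)}$ is unavoidable \cite{bmv2}. Sarkar and Chakrabartty \cite{sc} bound both regret and violation by $\Oh(\rho_d\sqrt T)$, where $\rho_d$ is the competitive ratio of nested convex body chasing, now known to be $\Theta(\sqrt d)$ \cite{bklls,clw}. In all these results for $d\ge 2$, regret $\Oh(\sqrt T)$ comes with a violation bound polynomial in $T$.

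The closest work with predictions is that of Lekeufack and Jordan \cite{lj}, extended to costs with memory in \cite{abdullah}. They obtain regret $\Oh(\sqrt{E_T})$ and violation $\Oh(\sqrt{E^g_T}\log T)$, where $E_T^g$ is the total squared error of a second predictor, for the constraint gradients. If the constraints cannot be predicted, this is again $\sqrt T\log T$. We use no prediction of the constraints.

Several of our tools are borrowed. The decision rule is optimistic follow-the-regularized-leader \cite{rakhlin}, and it adapts to $E_T$ as in \cite{adahedge,orabona}. The regularizer is inspired by the method of inscribed ellipsoids \cite{tke}, and Lemma~\ref{lem:mid} adapts the geometric mean argument of Khachiyan \cite{khachiyan}. A hierarchy of scales is used to remove logarithms, by a different construction, in \cite{clw}. Lemma~\ref{lem:pack} is a cap packing argument of the kind used in polytope approximation \cite{dudley}. Our lower bounds combine the stop-or-continue argument that \cite{sc} applies to movement costs, the concentric layers of \cite{bmv2}, and the hypercube adversary of \cite{fl}. What we add on the algorithmic side is a regularizer of range $\Oh(d)$ that rewards cuts of all depths, and the rule that reinvests the reward.

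\subsection{Notations}

The Euclidean norm and inner product are $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$, the Frobenius norm is $\norm{\cdot}_F$, and $[s]_+=\max\{s,0\}$. We write $\Sigma\succ0$ for a symmetric positive definite matrix and $\succeq$ for the semidefinite order. A {\it cut} is a pair $(v,b)$ with $\norm v=1$. A point $x$ satisfies it if $\ip vx\le b$.

\section{Problem Formulation}

At step $t=1,\dots,T$ the learner receives a prediction $h_t\in\mathbb R^d$ and chooses $x_t\in\X\subset\mathbb R^d$. An adversary, who may see $x_t$, then chooses a cost $f_t$ and constraints $g_t^1,\dots,g_t^m$. Put
\[
\phi_t(x)=\sum_{i=1}^m[g_t^i(x)]_+,\qquad \K=\{x\in\X:\phi_t(x)=0\text{ for all }t\}.
\]
The learner observes a subgradient $c_t\in\partial f_t(x_t)$, the value $\phi_t(x_t)$, and a subgradient $\xi_t\in\partial\phi_t(x_t)$. The regret, the cumulative constraint violation and the prediction error are
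\[
R_T=\sup_{u\in\K}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad C_T=\sum_{t=1}^T\phi_t(x_t),\qquad E_T=\sum_{t=1}^T\norm{c_t-h_t}^2 .
\]

\begin{assumption}\label{as}
(i) $\X$ is closed and convex, and $\norm x\le D$ on $\X$. (ii) All $f_t$ and $g_t^i$ are convex. (iii) $c_t$, $h_t$ and $\xi_t$ have norm at most $G$. (iv) $\K\ne\emptyset$. (v) The learner knows $\X$, $D$ and $T$.
\end{assumption}

Unlike \cite{myk}, we allow nonlinear costs and do not know the constraints in advance. We do use a known radius $D$, whereas the distance to the comparator enters \cite{myk} only through the constants. No Slater condition is needed, and $\K$ may be a single point. The bound on $h_t$ is harmless, since projecting $h_t$ onto the ball of radius $G$ does not increase its error. Taking $h_t=0$ gives the problem without prediction.

The substitution $x\mapsto\sqrt d\,x/D$ changes none of $R_T$, $C_T$, $GD$ and $D^2E_T$. In the algorithm and in the proofs of the upper bounds {\it we therefore normalize to $D=\sqrt d$}. Theorems~\ref{thm:main} and~\ref{thm:lower} hold as stated for every $D$.

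\section{Review: OCO Algorithm with Prediction}

The algorithm of \cite{myk} takes two mirror descent steps per round, one along $c_t$ and one along $h_{t+1}$. Both carry a penalty on the constraints, weighted by a queue of past violations. Its guarantee is the following.

\begin{theorem}[Theorem 2 of \cite{myk}]\label{thm:old}
Let the costs be linear and the convex constraints known in advance, all with bounded values and subgradients. If $\norm{c_t-h_t}=\Oh(T^{-a/2})$, then with step size $T^{-c}$, $c\in(0,1)$,
\[
R_T=\Oh\big(T^{\max\{1-a-c,\,c\}}\big),\qquad C_T=\Oh\big(T^{1/2-c/2}\big).
\]
\end{theorem}

The best regret is reached at $c=(1-a)/2$, where $C_T=\Oh(T^{(1+a)/4})$. The proof bounds the squared queue length in terms of $-R_T$, and then uses $-R_T=\Oh(T)$. The exponential penalties of \cite{sv,lj} move this $\Oh(T)$ inside a logarithm. However, they treat the constraint gradients as arbitrary losses, which puts a factor $\sqrt T$ in front of the logarithm. We avoid that factor by treating them as cutting planes.

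\section{OCO Algorithm with Prediction and Inscribed Ellipsoids}

For a finite set $P$ of cuts and a tolerance $\varepsilon>0$, define
\begin{equation}\label{eq:psi}
\psi_{P,\varepsilon}(x)=\min\Big\{\tr\Sigma-\ln\det\Sigma-d\ :\ \Sigma\succ0,\ \ \ip vx+\sqrt{v^\top\Sigma v}\le b+\varepsilon\ \text{ for all }(v,b)\in P\Big\},
\end{equation}
with value $+\infty$ if no $\Sigma$ is admissible. The objective is nonnegative and has compact sublevel sets in the positive definite cone, so a finite minimum is attained. The constraints say that an ellipsoid with center $x$ and shape $\Sigma$ satisfies every cut up to $\varepsilon$. We combine $J=\lceil\log_4(2T)\rceil$ tolerances:
\begin{equation}\label{eq:Psi}
\Psi_P(x)=5\norm x^2+\sum_{j=1}^J\alpha_j\,\psi_{P,\varepsilon_j}(x),\qquad \varepsilon_j=4^{-j},\qquad
\alpha_j=\begin{cases}j^{-2}-(j+1)^{-2},&j<J,\\ J^{-2},&j=J.\end{cases}
\end{equation}
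These choices give
\begin{equation}\label{eq:weights}
\sum_{i=j}^J\alpha_i=j^{-2},\qquad \sum_{j=1}^Jj\alpha_j=\sum_{j=1}^Jj^{-2}\le\frac{\pi^2}6,\qquad 2\varepsilon_J\le\frac1T .
\end{equation}
Algorithm~\ref{alg} has one parameter $B$, the regret that it may incur when the predictions are exact.

\begin{algorithm}
\caption{Online Optimization with Prediction and Inscribed Ellipsoids (normalized to $D=\sqrt d$)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $B>0$
\STATE \textbf{Initialize}: $P_1=\emptyset$, $S_1=B/(10d)$
\FOR{$t=1,\dots,T$}
\STATE Receive $h_t$ and set $\theta_t=h_t+\sum_{s<t}c_s$
\STATE Apply $x_t=\arg\min_{x\in\X}\ \ip{\theta_t}x+S_t\Psi_{P_t}(x)$
\STATE Observe $c_t$, $\phi_t(x_t)$, $\xi_t$. Set $\delta_t=\phi_t(x_t)/\norm{\xi_t}$ if $\phi_t(x_t)>0$, and $\delta_t=0$ otherwise
\IF{$\delta_t\ge2\varepsilon_J$}
\STATE $v_t=\xi_t/\norm{\xi_t}$, \ $b_t=\ip{v_t}{x_t}-\delta_t$, \ $P_{t+1}=P_t\cup\{(v_t,b_t)\}$
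\STATE $j_t=\min\{j\ge1:\varepsilon_j\le\delta_t\}$, \ $\gamma_t=\frac16\max\{\delta_t^2,\,j_t^{-2}\}$
\ELSE
\STATE $P_{t+1}=P_t$, \ $\gamma_t=0$
\ENDIF
\STATE $r_t=\min\big\{\norm{c_t-h_t}^2/(4S_t),\ 2D\norm{c_t-h_t}\big\}$
\STATE $S_{t+1}=S_t+\big(r_t+\frac12S_t\gamma_t\big)/(10d)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weight $S_t$ grows for two reasons. The term $r_t$ is the usual response to a wrong prediction. The term $\frac12S_t\gamma_t$ is half of the credit earned by a cut of depth $\delta_t$.

In the variables $A_j=\Sigma_j^{1/2}$, the decision step is a single convex program. It has the terms $\norm{A_j}_F^2-2\ln\det A_j$ in the objective and the constraints $\ip vx+\norm{A_jv}\le b+\varepsilon_j$. It is feasible by Lemma~\ref{lem:step}(i) below and has compact sublevel sets, so $x_t$ exists. As in \cite{myk}, we assume that the program is solved exactly. For $B\ge GD$, Theorem~\ref{thm:budget} below shows that only $\Oh(d\log^3T)$ cuts are ever stored.

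\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as} holds. Let $0<B\le GDT$ and $L=\ln(16GDT/B)$. Then Algorithm~\ref{alg} achieves
\begin{align}
R_T&\le B+6D\sqrt{E_T},\label{eq:R}\\
C_T&\le GD\Big(1+\min\big\{124\sqrt d\,L,\ 12\sqrt{TL}\big\}\Big),\label{eq:C1}\\
C_T&\le c_0\,GD\,\big(dL\ln^2(dL)\big)^{\frac{d-1}{d+1}},\label{eq:C2}
\end{align}
where $c_0$ is an absolute constant.
\end{theorem}

For the converse, call an instance {\it simple} if it is fixed in advance, satisfies Assumption~\ref{as}, and has linear costs, one affine constraint per step, and exact predictions $h_t=c_t$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and suppose that $L=\ln(16GDT/B)$ satisfies $33\le L\le T$. For each bound below there is a set $\X$ with the following property. Every randomized algorithm with $\E R_T\le B$ on all simple instances satisfies the bound on some simple instance, even if it sees $f_t$ and $g_t$ in full after step $t$.
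\begin{itemize}
\item[(a)] $\E C_T\ge\frac1{64}\,GD\,(L/\ln L)^{\frac{d-1}{d+1}}$.
\item[(b)] $\E C_T\ge\frac1{1280}\,GD\min\{\sqrt d\,L,\sqrt{TL}\}$, provided that $d\ge16\ln L$.
\end{itemize}
\end{theorem}

{\bf Discussion}: Take $B=GD$. If $\norm{c_t-h_t}=\Oh(T^{-a/2})$ with $a\in[0,1]$, then $R_T=\Oh(T^{(1-a)/2})$ and $C_T=\Oh(\sqrt d\log T)$, with no tuning to $a$. The violation bound does not depend on the quality of the predictions, so the trade-off of Theorem~\ref{thm:old} disappears.

On simple instances Algorithm~\ref{alg} has regret at most $B$, so the two theorems concern the same class of algorithms. For $d\ge16\ln L$, the bound \eqref{eq:C1} is optimal up to a constant. For $2\le d<16\ln L$, the bound \eqref{eq:C2} is optimal up to a factor $\Oh(\ln^4L)$. An algorithm without predictions and with regret $\Oh(GD\sqrt T)$ falls under Theorem~\ref{thm:lower} with $L=\frac12\ln T+\Oh(1)$. Hence the best dimension free violation at that regret is $\Theta(GD\sqrt{T\log T})$. In the plane it is $(\log T)^{1/3}$ up to powers of $\log\log T$.

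The dependence on $d$ is the price of not knowing the constraints. With the advance knowledge assumed in Theorem~\ref{thm:old}, it can be removed.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose $\phi_t$ can be queried before step $t$. Modify Algorithm~\ref{alg} as follows: while the candidate $x_t$ has depth $\delta_t\ge2\varepsilon_J$, add its cut to $P_t$ and recompute the candidate with the same $S_t$. Then \eqref{eq:R} holds and $C_T\le GD$.
\end{corollary}

We record this only for comparison with Theorem~\ref{thm:old}. A learner who knows the constraints can also avoid violation by optimizing exactly over them.

\section{Main Results}

The analysis has a geometric part and an accounting part. The first lemma says that a cut which removes the center of an inscribed ellipsoid creates a constant gap in the midpoint inequality for $\psi$.

\begin{lemma}\label{lem:mid}
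Let $P\subseteq P'$, and let $\psi_{P,\varepsilon}(x)$ and $\psi_{P',\varepsilon}(x')$ be finite. Then
\[
\psi_{P,\varepsilon}(x)+\psi_{P',\varepsilon}(x')-2\psi_{P,\varepsilon}\Big(\frac{x+x'}2\Big)\ge\frac\chi6-\frac14\norm{x'-x}^2,
\]
where $\chi=1$ if $\ip vx\ge b+\varepsilon$ for some $(v,b)\in P'$, and $\chi=0$ otherwise.
\end{lemma}

The proof is in Appendix A. Summing over the tolerances yields the two properties of $\Psi$ that we need.

\begin{lemma}\label{lem:step}
Suppose Assumption~\ref{as} holds. Then, under Algorithm~\ref{alg}:
\begin{itemize}
\item[(i)] $\delta_t\le2D$ for $t\le T$, and $\Psi_{P_t}(u)\le10d$ for all $u\in\K$ and $t\le T+1$.
\item[(ii)] For all $t\le T$ and $y\in\X$,
\[
\ip{\theta_t}y+S_t\Psi_{P_{t+1}}(y)\ \ge\ \ip{\theta_t}{x_t}+S_t\Psi_{P_t}(x_t)+S_t\norm{y-x_t}^2+S_t\gamma_t .
\]
\end{itemize}
\end{lemma}

The proof is in Appendix B. Let $\T=\{t:\delta_t\ge2\varepsilon_J\}$ be the set of steps at which a cut is stored. The next theorem carries out the accounting.

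\begin{theorem}\label{thm:budget}
Under the hypotheses of Theorem~\ref{thm:main}, the regret bound \eqref{eq:R} holds, and
\begin{equation}\label{eq:budget}
\sum_{t\in\T}\max\{\delta_t^2,\,j_t^{-2}\}\le124\,dL .
\end{equation}
In particular, $|\T|\le124\,dLJ^2$.
\end{theorem}

Appendix C proves this theorem and Corollary~\ref{cor}. In low dimension we also use the fact that there is little room for deep cuts.

\begin{lemma}\label{lem:pack}
Every nonempty $I\subseteq\T$ satisfies $\sum_{t\in I}\delta_t\le16D\,|I|^{\frac{d-1}{d+1}}$.
\end{lemma}

The proof is in Appendix D. We now deduce Theorem~\ref{thm:main}. We have $\phi_t(x_t)\le G\delta_t$ for all $t$, and $\delta_t<1/T$ for $t\notin\T$ by \eqref{eq:weights}. Since $D=\sqrt d\ge1$,
\begin{equation}\label{eq:CT}
C_T\le GD+G\sum_{t\in\T}\delta_t .
\end{equation}

Let $t\in\T$. If $\delta_t\ge1$ then $\delta_t\le\delta_t^2$. If $\delta_t<1$ then $\delta_t<4^{1-j_t}\le j_t^{-2}$. So \eqref{eq:budget} gives
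\[
\sum_{t\in\T}\delta_t\le124\,dL=124\,D\sqrt d\,L .
\]
By Cauchy--Schwarz it also gives $\sum_{t\in\T}\delta_t\le\sqrt{124\,dLT}\le12D\sqrt{TL}$. This proves \eqref{eq:C1}.

For \eqref{eq:C2}, let $i=\lceil\log_2(dL)\rceil$, and note that $dL\ge\ln16>e$. By \eqref{eq:budget}, at most $124\,dLi^2$ steps of $\T$ have $j_t\le i$, and we apply Lemma~\ref{lem:pack} to them. The sequence $j^24^{1-j}$ is nonincreasing for $j\ge1$. Hence the remaining steps of $\T$ satisfy $\delta_t<4^{1-j_t}\le(i+1)^24^{-i}j_t^{-2}$. By \eqref{eq:budget} and $dL\le2^i$, their depths sum to at most $124(i+1)^22^{-i}\le279$. Therefore
\[
\sum_{t\in\T}\delta_t\le279+16D\big(124\,dLi^2\big)^{\frac{d-1}{d+1}} .
\]
With \eqref{eq:CT} this gives \eqref{eq:C2}, and Theorem~\ref{thm:main} is proved. Theorem~\ref{thm:lower} is proved in Appendix E.

\section{Conclusion}

A learner can have the dimension free regret $\Oh(1+\sqrt{E_T})$ while violating unknown adversarial constraints by only $\Oh(\sqrt d\log T)$ in total. The crude estimate $-R_T=\Oh(T)$, identified as the bottleneck in \cite{myk}, is still used, but it now costs only a logarithm. The lower bounds show that this cost is real. Two questions remain: the exact power of $\log\log T$ in very low dimension, and whether the same rates are possible with updates as cheap as a gradient step.

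\section*{Appendix A: Proof of Lemma \ref{lem:mid}}

Let $\Sigma$ and $\Sigma'$ attain the minima in $\psi_{P,\varepsilon}(x)$ and $\psi_{P',\varepsilon}(x')$. Put
\[
z=x'-x,\qquad M=\Sigma^{1/2},\qquad Q=(M^{-1}\Sigma'M^{-1})^{1/2},\qquad \Gamma=MQM .
\]
Then $\Sigma'=MQ^2M$, and so
\begin{equation}\label{eq:gm}
(\det\Gamma)^2=\det\Sigma\,\det\Sigma',\qquad H:=\Sigma+\Sigma'-2\Gamma=M(I-Q)^2M\succeq0 .
\end{equation}
For a unit vector $v$, write $\sigma=\sqrt{v^\top\Sigma v}$ and $\sigma'=\sqrt{v^\top\Sigma'v}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
0<v^\top\Gamma v=\ip{Mv}{QMv}\le\sigma\sigma' .
\end{equation}
At the midpoint $\bar x=(x+x')/2$ we use the matrix
\[
\bar\Sigma=\tfrac18\big(\Sigma+\Sigma'+6\Gamma+zz^\top\big)=\Gamma+\tfrac18\big(H+zz^\top\big)\succeq\Gamma\succ0 .
\]

We first check that $\bar\Sigma$ is admissible. Let $(v,b)\in P$, and put $s=b+\varepsilon-\ip vx$ and $s'=b+\varepsilon-\ip v{x'}$. Since $P\subseteq P'$, we have $s\ge\sigma$ and $s'\ge\sigma'$. Also $\ip vz=s-s'$. By \eqref{eq:cs},
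\[
v^\top\bar\Sigma v\le\frac{s^2+s'^2+6ss'+(s-s')^2}8=\Big(\frac{s+s'}2\Big)^2 .
\]
As $(s+s')/2=b+\varepsilon-\ip v{\bar x}$, the matrix $\bar\Sigma$ is admissible in $\psi_{P,\varepsilon}(\bar x)$.

Next, $\tr H\ge0$ gives
\[
2\tr\bar\Sigma\le2\tr\Gamma+\tr H+\tfrac14\norm z^2=\tr\Sigma+\tr\Sigma'+\tfrac14\norm z^2 .
\]
Together with \eqref{eq:gm}, this yields
\begin{equation}\label{eq:gap}
\psi_{P,\varepsilon}(x)+\psi_{P',\varepsilon}(x')-2\psi_{P,\varepsilon}(\bar x)\ge2\ln\frac{\det\bar\Sigma}{\det\Gamma}-\frac14\norm z^2 .
\end{equation}
All eigenvalues of $\Gamma^{-1/2}\bar\Sigma\Gamma^{-1/2}$ are at least $1$. This settles the case $\chi=0$. It also shows that the ratio of determinants is at least the largest of these eigenvalues, and hence at least $v^\top\bar\Sigma v/v^\top\Gamma v$ for every unit vector $v$.

Now suppose that $(v,b)\in P'$ and $\ip vx\ge b+\varepsilon$. Then $\ip v{x'}+\sigma'\le b+\varepsilon\le\ip vx$, so $\ip vz^2\ge\sigma'^2$. By \eqref{eq:cs},
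\[
\frac{v^\top\bar\Sigma v}{v^\top\Gamma v}\ge\frac68+\frac{\sigma^2+2\sigma'^2}{8\sigma\sigma'}\ge\frac{6+2\sqrt2}8>1.1 .
\]
Since $2\ln1.1>1/6$, the lemma follows from \eqref{eq:gap}. $\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:step}}

(i) Let $u\in\K$ and suppose $\phi_t(x_t)>0$. Convexity gives
\[
0=\phi_t(u)\ge\phi_t(x_t)+\ip{\xi_t}{u-x_t}.
\]
Thus $\xi_t\ne0$ and $\delta_t\le\ip{\xi_t}{x_t-u}/\norm{\xi_t}\le2D$. The first of these inequalities says that $u$ satisfies every stored cut. Hence $\Sigma=\varepsilon_j^2I$ is admissible in $\psi_{P_t,\varepsilon_j}(u)$, and
\[
\psi_{P_t,\varepsilon_j}(u)\le d\big(\varepsilon_j^2-1+2\ln(1/\varepsilon_j)\big)\le2dj\ln4 .
\]
By \eqref{eq:weights} and $\norm u^2\le d$, we get $\Psi_{P_t}(u)\le5d+\frac{\pi^2}3d\ln4\le10d$.

(ii) We may assume that $\Psi_{P_{t+1}}(y)$ is finite. Put $z=y-x_t$ and $\bar x=(x_t+y)/2\in\X$. We claim that
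\begin{equation}\label{eq:Psigap}
\Psi_{P_t}(x_t)+\Psi_{P_{t+1}}(y)-2\Psi_{P_t}(\bar x)\ge\norm z^2+\gamma_t .
\end{equation}
The quadratic term of \eqref{eq:Psi} contributes $\frac52\norm z^2$ to the left side. Apply Lemma~\ref{lem:mid} to each tolerance and use $\sum_j\alpha_j=1$. This shows that the left side is at least $\frac94\norm z^2$, which proves the claim for $t\notin\T$.

Let $t\in\T$. Then $j_t\le J$, and $\ip{v_t}{x_t}=b_t+\delta_t\ge b_t+\varepsilon_j$ for all $j\ge j_t$. For these $j$, Lemma~\ref{lem:mid} applies with $\chi=1$. By \eqref{eq:weights}, the left side of \eqref{eq:Psigap} is at least $\frac94\norm z^2+\frac16j_t^{-2}$. Moreover, finiteness of $\psi_{P_{t+1},\varepsilon_J}(y)$ implies
\begin{equation}\label{eq:sep}
\ip{v_t}y\le b_t+\varepsilon_J\le\ip{v_t}{x_t}-\delta_t/2 .
\end{equation}
So $\norm z^2\ge\delta_t^2/4$, and the left side of \eqref{eq:Psigap} is at least $\norm z^2+\frac14\delta_t^2+\frac16j_t^{-2}$. This proves the claim.

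Finally, let $F=\ip{\theta_t}\cdot+S_t\Psi_{P_t}$. Multiplying \eqref{eq:Psigap} by $S_t$ gives
\[
F(x_t)+\ip{\theta_t}y+S_t\Psi_{P_{t+1}}(y)\ge2F(\bar x)+S_t\big(\norm z^2+\gamma_t\big).
\]
Since $x_t$ minimizes $F$ on $\X$, we have $F(\bar x)\ge F(x_t)$, and (ii) follows. $\blacksquare$

\section*{Appendix C: Proofs of Theorem \ref{thm:budget} and Corollary \ref{cor}}

For $0\le t\le T$ define
\[
V_t=\min_{y\in\X}\Big\{\sum_{s\le t}\ip{c_s}y+S_{t+1}\Psi_{P_{t+1}}(y)\Big\},\qquad \Delta_t=\sum_{s\le t}r_s,\qquad U_t=\frac12\sum_{s\le t}S_s\gamma_s .
\]
The update of $S_t$ says that
\begin{equation}\label{eq:S}
10d\,S_{t+1}=B+\Delta_t+U_t .
\end{equation}
Let $y\in\X$. Using $S_{t+1}\ge S_t$, $\Psi\ge0$ and Lemma~\ref{lem:step}(ii),
\begin{align*}
\sum_{s\le t}\ip{c_s}y+S_{t+1}\Psi_{P_{t+1}}(y)
&\ge\ip{c_t-h_t}y+\ip{\theta_t}{x_t}+S_t\Psi_{P_t}(x_t)+S_t\norm{y-x_t}^2+S_t\gamma_t\\
&=\Big[\sum_{s<t}\ip{c_s}{x_t}+S_t\Psi_{P_t}(x_t)\Big]+\ip{c_t}{x_t}+S_t\gamma_t\\
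&\qquad+\Big[\ip{c_t-h_t}{y-x_t}+S_t\norm{y-x_t}^2\Big].
\end{align*}
The first bracket is at least $V_{t-1}$. The second is at least $-r_t$, by completing the square and by $\norm{y-x_t}\le2D$. Hence
\begin{equation}\label{eq:V}
V_t-V_{t-1}\ge\ip{c_t}{x_t}+S_t\gamma_t-r_t .
\end{equation}
Fix $u\in\K$. We have $V_0\ge0$, and Lemma~\ref{lem:step}(i) gives $V_T\le\sum_t\ip{c_t}u+10d\,S_{T+1}$. Summing \eqref{eq:V} and inserting \eqref{eq:S}, we obtain
\begin{equation}\label{eq:master}
\sum_{t=1}^T\ip{c_t}{x_t-u}+U_T\le B+2\Delta_T .
\end{equation}

{\it Regret.} By \eqref{eq:S}, $\Delta_{t-1}\le10d\,S_t$. Using both bounds in the definition of $r_t$, and $d=D^2$,
\[
\Delta_t^2-\Delta_{t-1}^2=2\Delta_{t-1}r_t+r_t^2\le(5d+4D^2)\norm{c_t-h_t}^2=9D^2\norm{c_t-h_t}^2 .
\]
So $\Delta_T\le3D\sqrt{E_T}$. Since $U_T\ge0$ and $f_t(x_t)-f_t(u)\le\ip{c_t}{x_t-u}$, the bound \eqref{eq:R} follows from \eqref{eq:master}.

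{\it Cuts.} The sum in \eqref{eq:master} is at least $-2GDT$, so $U_T\le B+2\Delta_T+2GDT$. Also $r_t\le4GD$ and $B\le GDT$. By \eqref{eq:S},
\[
10d\,S_{T+1}\le2B+3\Delta_T+2GDT\le16GDT,
\]
that is, $\ln(S_{T+1}/S_1)\le L$. On the other hand, $S_{t+1}/S_t\ge1+\gamma_t/(20d)$. From $\delta_t^2\le4d$ we get $\gamma_t/(20d)\le1/30$. Since $\ln(1+s)\ge\frac{30}{31}s$ on $[0,1/30]$,
\[
\sum_{t=1}^T6\gamma_t\le6\cdot20d\cdot\frac{31}{30}\,L=124\,dL .
\]
This is \eqref{eq:budget}. The bound on $|\T|$ follows from $j_t\le J$. $\blacksquare$

{\it Proof of Corollary~\ref{cor}.} By \eqref{eq:sep}, each candidate is at distance at least $\varepsilon_J$ from all earlier rejected candidates. As $\X$ is bounded, the loop ends. The point that is applied has $\delta_t<1/T$, so $C_T\le GD$. Every $u\in\K$ satisfies the added cuts, so Lemma~\ref{lem:step} holds for the enlarged sets $P_t$. Define $V_{t-1}$ with the cuts held at the end of step $t-1$. Adding cuts can only increase $\Psi$, so the first bracket above is still at least $V_{t-1}$. The rest of the proof of \eqref{eq:R} is unchanged. $\blacksquare$

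\section*{Appendix D: Proof of Lemma \ref{lem:pack}}

For $t\in\T$ put $\beta_t=\delta_t/4\le D/2$, and consider the open ellipsoid
\[
\mathcal E_t=\Big\{x_t+(D-\beta_t+\beta_t\tau)v_t+w\ :\ w\perp v_t,\ \ \tau^2+\frac{\norm w^2}{\beta_tD}<1\Big\}.
\]
Its volume is $(\beta_t/D)^{(d+1)/2}$ times that of a ball of radius $D$. The squared distance from $x_t$ to a point of $\mathcal E_t$ is at most
\[
(D-\beta_t+\beta_t\tau)^2+\beta_tD(1-\tau^2)=D^2-\beta_t(D-\beta_t)(1-\tau)^2\le D^2 .
\]
So $\mathcal E_t$ lies within distance $D$ of $x_t$, and within distance $2D$ of the origin.

Every $y\in\mathcal E_t$ has $\ip{v_t}{y-x_t}>D-\delta_t/2$. Let $s\in\T$ with $s>t$. The cut of step $t$ belongs to $P_s$ and $\Psi_{P_s}(x_s)$ is finite, so $x_s$ satisfies \eqref{eq:sep}. Hence every $y\in\mathcal E_s$ has $\ip{v_t}{y-x_t}\le D-\delta_t/2$. The ellipsoids are therefore pairwise disjoint, and comparing volumes gives
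\[
\sum_{t\in\T}\Big(\frac{\delta_t}{4D}\Big)^{\frac{d+1}2}\le2^d .
\]
By H\"older's inequality, $\sum_{t\in I}\delta_t\le4D\cdot2^{\frac{2d}{d+1}}|I|^{\frac{d-1}{d+1}}\le16D|I|^{\frac{d-1}{d+1}}$. $\blacksquare$

\section*{Appendix E: Proof of Theorem \ref{thm:lower}}

By rescaling we may choose $G$ and $D$ freely, keeping $L$ fixed. In each part we draw a simple instance at random, independently of the algorithm, and bound the expected violation from below. Some realization then satisfies the same bound.

Both parts use $N\le T$ phases of $n=\lfloor T/N\rfloor\ge T/(2N)$ steps each. The leftover steps are {\it idle}, meaning that $f_t=g_t=0$. Up to an additive constant, the cost in phase $i$ is $q^{i-N}\ell_i(x)$. Here $q>1$, and $\ell_i$ is an affine function with unit gradient that varies by at most $2$ over $\X$. The constraint is $g_t=0$ unless we say otherwise.

Consider a random instance that runs phases $1,\dots,i$, is idle afterwards, and always has a point $u\in\K$ with $\ell_i(u)=0$. Its regret is at least
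\[
q^{i-N}\sum_{t\text{ in phase }i}\ell_i(x_t)-2n\sum_{i'<i}q^{i'-N}.
\]
The hypothesis $\E R_T\le B$ thus implies that, on such an instance,
\begin{equation}\label{eq:force}
\frac1n\sum_{t\text{ in phase }i}\E\,\ell_i(x_t)\le\frac{Bq^{N-1}}n+\frac2{q-1}\le32\,GD\,Nq^{N-1}e^{-L}+\frac2{q-1}.
\end{equation}

{\it Part (a).} Let $\X$ be the unit ball and $G=D=1$. Put
\[
N=\Big\lfloor\frac L{4\ln L}\Big\rfloor\ge\frac L{8\ln L},\qquad \kappa=\frac14N^{-\frac2{d+1}}\ge\frac1{4N},\qquad q=1+\frac8\kappa\le33N .
\]
Since $L\ge33$, we have $(N+1)\ln(33N)\le4N\ln L\le L$. So the right side of \eqref{eq:force} is at most $32N/(33N)^2+\kappa/4\le\kappa/2$.

By a comparison of volumes, a maximal $2\sqrt\kappa$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $(2\sqrt\kappa)^{-(d-1)}=N^{\frac{d-1}{d+1}}$ points. Lifting them to the upper unit hemisphere of $\mathbb R^d$ gives unit vectors with pairwise inner products at most $1-2\kappa$. Multiply each of them by each of the radii $1,1-\kappa,1-2\kappa,\dots$ that is at least $1/2$. There are at least $1/(2\kappa)\ge N^{\frac2{d+1}}$ such radii, so we obtain at least $N$ points. Choose $p_1,\dots,p_N$ among them, in order of nonincreasing norm, and set
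\[
\ell_i(x)=\ip{p_i/\norm{p_i}}{p_i-x}.
\]
Then $\ell_i(p_i)=0$ and $\ell_i(0)\ge\frac12\ge\kappa$. Also $\ell_{i'}(p_i)\ge\kappa$ for $i'<i$. Indeed, if the two points have equal norm then $\ell_{i'}(p_i)\ge2\kappa\norm{p_i}\ge\kappa$, and otherwise $\ell_{i'}(p_i)\ge\norm{p_{i'}}-\norm{p_i}\ge\kappa$.

In each phase $i$, choose a step $\tau_i$ uniformly and independently, and present the constraint $\kappa-\ell_i(x)\le0$ at that step. The origin satisfies all these constraints.

Fix $i$, and compare with the instance that omits the constraint of phase $i$ and is idle after that phase. There $p_i$ is feasible, so \eqref{eq:force} applies, and the decisions do not depend on $\tau_i$. The algorithm receives the same information on the two instances until it has chosen $x_{\tau_i}$. Hence $\E\,\ell_i(x_{\tau_i})\le\kappa/2$ on the original instance, and the expected violation in phase $i$ is at least $\kappa/2$. Summing over the phases,
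\[
\E C_T\ge\frac{N\kappa}2=\frac18N^{\frac{d-1}{d+1}}\ge\frac1{64}\Big(\frac L{\ln L}\Big)^{\frac{d-1}{d+1}} .
\]

{\it Part (b).} Let $k=\lfloor d/2\rfloor$ and write $x=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$. Let $\X=\{\norm y\le1,\ \norm z\le1\}$, $D=\sqrt2$ and $G=1$. Put
\[
N=\lfloor L/8\rfloor\ge L/16,\qquad q=65,\qquad \mu=\min\{d-k,\,n\}\ge\tfrac12\min\{d,\,T/N\}.
\]
Since $Nq^{N-1}\le130^{N-1}\le e^{5(N-1)}$, the right side of \eqref{eq:force} is at most $32\sqrt2\,e^{-8}+\frac1{32}\le\frac1{16}$.

The hypothesis $d\ge16\ln L$ gives $k\ge8\ln N$. By Hoeffding's inequality, a vector of $\{\pm k^{-1/2}\}^k$ has inner product above $1/2$ with at most a fraction $e^{-k/8}\le1/N$ of that set. A greedy choice therefore yields unit vectors $p_1,\dots,p_N\in\mathbb R^k$ with pairwise inner products at most $1/2$. Set $\ell_i(x)=1-\ip{p_i}y$, which is nonnegative on $\X$.

Draw independent uniform signs $\omega_{i,s}$ for $i\le N$ and $s\le\mu$. At each step of phase $i$, toss an independent coin with success probability $\mu/(2n)$. At the $s$-th success of the phase, if $s\le\mu$, present the constraint
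\[
g_{i,s}(x)=\frac15\Big(\frac{1-4\ell_i(x)}{\sqrt\mu}-\omega_{i,s}z_s\Big)\le0 .
\]
Its gradient has norm at most $\sqrt{17}/5<1$.

Let $u_i\in\X$ have $y=p_i$, $z_s=\omega_{i,s}/\sqrt\mu$ for $s\le\mu$, and all other coordinates zero. Then $\ell_i(u_i)=0$ and $g_{i,s}(u_i)=0$. For $i'\ne i$ we have $\ell_{i'}(u_i)\ge1/2$, so $g_{i',s}(u_i)\le0$. Thus $u_i$ is always feasible. Making the steps after phase $i$ idle does not change the decisions in phase $i$. So \eqref{eq:force} holds for every phase of the full instance.

For a step $t$ of phase $i$, let $\mathcal A_t$ be the event that the phase had fewer than $\mu$ successes before $t$. Markov's inequality gives $\Pr(\mathcal A_t)\ge1/2$. Condition on the earlier coins, the signs already used and the randomness of the algorithm. These determine $x_t$ and $\mathcal A_t$. On $\mathcal A_t$, the current coin and the next sign are independent of them, and the sign has mean zero. Using $[g]_+\ge g$ and then $\ell_i\ge0$,
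\[
\E[g_t(x_t)]_+\ge\frac\mu{2n}\cdot\frac{\E\big[\mathbf 1_{\mathcal A_t}(1-4\ell_i(x_t))\big]}{5\sqrt\mu}\ge\frac{\sqrt\mu}{10n}\Big(\frac12-4\,\E\,\ell_i(x_t)\Big).
\]
By \eqref{eq:force}, each phase contributes at least $\sqrt\mu/40$. Therefore
\[
\E C_T\ge\frac{N\sqrt\mu}{40}\ge\frac{\min\{N\sqrt d,\sqrt{TN}\}}{40\sqrt2}\ge\frac{GD}{1280}\min\{\sqrt d\,L,\sqrt{TL}\}.\qquad\blacksquare
\]

\end{document}
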